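\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\kc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{On the region determined by Kendall's tau and Spearman's rho\\ in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a variational argument for skew-symmetric kernels we extend the sharp inequality between Kendall's $\tau$ and Spearman's $\rho$ of Schreyer, Paulin and Trutschnig from two random variables to any number $d$ of them, both coefficients being averaged over all pairs. For every $d$ and every value of $\tau$ we find the largest possible value of $\rho$. The resulting curve is the bivariate one, contracted towards $(1,1)$ by the factor $\lfloor d^2/4\rfloor/\binom d2$. We determine the whole $d$-dimensional $\tau$-$\rho$ region outside a triangle of area $1/(3d(d-1)^2)$, and we determine its limit as $d\to\infty$. The case $d=2$ gives back the full bivariate theorem. Further consequences are an inequality between Kendall and Spearman correlation matrices and the best possible upper bound for $\rho$ in terms of $\tau$ for conditionally i.i.d.\ pairs.
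\end{abstract}

\section{Introduction}
The classical way to measure the agreement of $d\ge2$ rankings is to average a rank correlation over all pairs. For random variables $X_1,\dots,X_d$ with continuous distribution functions and copula $A$ this leads to
\begin{equation}\label{defavg}
\tau_d(A)=\binom d2^{-1}\sum_{i<j}\tau(X_i,X_j),\qquad
\rho_d(A)=\binom d2^{-1}\sum_{i<j}\rho(X_i,X_j).
\end{equation}
The first quantity is the population version of the coefficient of agreement of Kendall and Babington Smith (1940). The second is, up to an affine rescaling, that of their coefficient of concordance (Kendall and Babington Smith, 1939). For $d=3$ they also coincide with the usual trivariate coefficients defined through orthant probabilities (Nelsen, 1996). Writing $\kc_d$ for the family of $d$-dimensional copulas, we study the region
\[
\Omega_d=\big\{(\tau_d(A),\rho_d(A)):A\in\kc_d\big\}.
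\]

For $d=2$ the first restrictions were the inequality $|3\tau-2\rho|\le1$ of Daniels (1950) and the inequalities $1\pm\rho\ge(1\pm\tau)^2/2$ of Durbin and Stuart (1951). The complete answer is due to Schreyer, Paulin and Trutschnig (2017, Theorems 3.6 and 5.1). Define $\kappa:[0,1]\to[0,1]$ by $\kappa(0)=0$ and
\begin{equation}\label{kappa}
\kappa(a)=\frac{3a}{n}-\frac{2}{n^2}-\frac{n-2}{n^2\sqrt{n-1}}\,(na-1)^{3/2},
\qquad a\in\big[\tfrac1n,\tfrac1{n-1}\big],\quad n\ge2 .
\end{equation}
Then their theorem reads
\begin{equation}\label{spt}
\Omega_2=\Big\{(x,y)\in[-1,1]^2:\ 2\kappa\big(\tfrac{1+x}2\big)-1\le y\le1-2\kappa\big(\tfrac{1-x}2\big)\Big\}.
\end{equation}
Later work has treated subclasses of copulas (Mroz and Trutschnig, 2018), other pairs of coefficients (most recently Ansari and Rockel, 2026; Ansari et al., 2026) and triples of coefficients (Kokol Bukov\v{s}ek et al., 2026; Ferbar Tratar et al., 2026). All of these results concern two random variables, and we are not aware of a counterpart of (\ref{spt}) for any $d\ge3$.

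In this paper we find the sharp inequality in every dimension. Set
\begin{equation}\label{Psi}
\gamma_d=\begin{cases}\frac{d}{d-1}&\text{if $d$ is even,}\\[1mm] \frac{d+1}{d}&\text{if $d$ is odd,}\end{cases}
\qquad
\Psi_d(x)=1-\gamma_d\,\kappa\Big(\frac{1-x}{\gamma_d}\Big),\quad x\in[1-\gamma_d,1].
\end{equation}
We show (Theorem \ref{main}) that $\tau_d$ has range $[1-\gamma_d,1]$ and that, for every $x$ in this range,
\begin{equation}\label{maxrho}
\max\{\rho_d(A):A\in\kc_d,\ \tau_d(A)=x\}=\Psi_d(x).
\end{equation}
Furthermore, let
\[
\Gamma_d=\Big\{(x,y):\ 1-\gamma_d\le x\le1,\ \ \max\big\{-\tfrac1{d-1},\tfrac{3x-1}2\big\}\le y\le\Psi_d(x)\Big\},
\]
and let $\Delta_d$ be the closed triangle with vertices
\[
\Big(\frac{d-5}{3(d-1)},-\frac1{d-1}\Big),\qquad
\Big(\frac{d-3}{3(d-1)},-\frac1{d-1}\Big),\qquad
\Big(\frac{d-2}{3d},-\frac1d\Big),
\]
whose area is $1/(3d(d-1)^2)$. We prove (Theorems \ref{main} and \ref{fill}) that
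\begin{equation}\label{sandwich}
\Gamma_d\setminus\Delta_d\ \subseteq\ \Omega_d\ \subseteq\ \Gamma_d .
\end{equation}
In particular $\Omega_d$ is known exactly in the half-plane $y\ge-1/d$. For $d=2$ a reflection supplies the rest and gives (\ref{spt}). For $d\ge3$ we do not determine $\Omega_d\cap\Delta_d$.

Formula (\ref{maxrho}) cannot be obtained by applying (\ref{spt}) to each pair, which yields only the least concave majorant of $\Psi_2$. For example, if $\tau_3=5/9$, the pairwise argument gives $\rho_3\le9/10$, whereas the true maximum is $23/27$. As $\tau_d\to1$, the smallest value of $1-\rho_d$ is asymptotically $(1-\tau_d)^2/\gamma_d$. This exceeds the pairwise estimate by the factor $2/\gamma_d$, which is $3/2$ for $d=3$ and tends to $2$.

Section 2 fixes notation. Section 3 expresses the two coefficients through a skew-symmetric kernel, constructs the extremal copulas and states the main theorem, which is proved in Section 4. Section 5 establishes the first inclusion in (\ref{sandwich}) and draws some consequences, and Section 6 describes what remains open. One elementary lemma is proved in the Appendix.

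\section{Notation and Preliminaries}
For background on copulas we refer to Nelsen (2006). The probability measure on $[0,1]^d$ belonging to $A\in\kc_d$ is denoted by $\mu_A$, Lebesgue measure by $\lambda$, and the fractional part of $x$ by $\{x\}$. If $(U_1,U_2)$ has uniform margins and $(U_1',U_2')$ is an independent copy, then
\begin{equation}\label{biv}
\tau(U_1,U_2)=\E\big[\sgn(U_1-U_1')\sgn(U_2-U_2')\big],\qquad
\rho(U_1,U_2)=3\,\E\big[(2U_1-1)(2U_2-1)\big].
\end{equation}
The set $\kc_d$ is convex and compact in the uniform metric, and $\tau_d$ and $\rho_d$ are continuous on it (Scarsini, 1984).

A \emph{skew kernel} on a probability space $(S,P)$ is a bounded measurable function $m:S^2\to\R$ with $m(x,y)=-m(y,x)$. We attach to it a \emph{score} $s_m$ and two numbers:
\[
s_m(x)=\int m(x,y)\,dP(y),\qquad t(m)=\iint m^2\,dP\,dP,\qquad w(m)=3\int s_m^2\,dP .
\]
By skew-symmetry, every bounded measurable $h:S\to\R$ satisfies
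\begin{equation}\label{parts}
\iint\big(h(x)-h(y)\big)\,m(x,y)\,dP(x)\,dP(y)=2\int h\,s_m\,dP .
\end{equation}
In particular $s_m$ has mean zero.

\section{Basic properties of $\Omega_d$ and some results on skew kernels}
The set $\Omega_d$ is compact, being a continuous image of $\kc_d$. Moreover, \emph{every horizontal section of $\Omega_d$ is an interval}. Indeed, $\rho_d$ is affine, so it is constant on the segment joining two copulas with the same $\rho_d$, while $\tau_d$ varies continuously along that segment. This mixing argument is standard in the study of exact regions.

For $A\in\kc_d$ consider the skew kernel
\[
m_A(\boldsymbol u,\boldsymbol v)=\sum_{i=1}^d\sgn(u_i-v_i)\qquad\text{on }([0,1]^d,\mu_A).
\]
Almost everywhere it is an integer in $[-d,d]$ of the same parity as $d$.

\begin{lem}\label{dict}
If $(U_1,\dots,U_d)$ has distribution $\mu_A$, then
\[
t(m_A)=d+d(d-1)\tau_d(A),\qquad
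w(m_A)=d+d(d-1)\rho_d(A)=12\Var(U_1+\dots+U_d).
\]
\end{lem}
\begin{proof}
The score is $s_{m_A}(\boldsymbol u)=\sum_i(2u_i-1)$. Expand the squares and use (\ref{biv}).
\end{proof}

The next identity is a kernel form of the argument behind Daniels' inequality.

\begin{lem}\label{curl}
Every skew kernel satisfies
\[
\iiint\big(m(x,y)+m(y,z)+m(z,x)\big)^2\,dP(x)\,dP(y)\,dP(z)=3t(m)-2w(m).
\]
\end{lem}
\begin{proof}
Each of the three squares integrates to $t(m)$, and each of the six mixed products to $-\int s_m^2\,dP$.
\end{proof}

For distinct real numbers $u,v,z$ the \emph{cyclic sum} $\sgn(u-v)+\sgn(v-z)+\sgn(z-u)$ equals $\pm1$ and depends only on their cyclic order. Hence $3t(m_A)-2w(m_A)\le d^2$. We also have $w(m_A)\ge0$ and $t(m_A)\ge0$, and $t(m_A)\ge1$ if $d$ is odd. By Lemma \ref{dict} these facts say that
\begin{equation}\label{linear}
\rho_d\ge\frac{3\tau_d-1}2,\qquad \rho_d\ge-\frac1{d-1},\qquad \tau_d\ge1-\gamma_d .
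\end{equation}

We now turn to the curved part of the boundary. The following vectors, their name and the inequality in Lemma \ref{power} come from Schreyer et al.\ (2017, Definition 3.4 and Lemma 4.2). A short version of their argument is included in the Appendix.

\begin{defin}
A \emph{prototype} is a probability vector $(r,\dots,r,1-(n-1)r)$ with $n\ge2$ entries and $r\in[\frac1n,\frac1{n-1}]$.
\end{defin}

\begin{lem}\label{power}
Every finite probability vector $\boldsymbol v$ satisfies $\sum_iv_i^3\ge\kappa(\sum_iv_i^2)$. Equality holds for prototypes, and every $a\in(0,1]$ equals $\sum_iv_i^2$ for some prototype. The function $\kappa$ is an increasing homeomorphism of $[0,1]$, and $\kappa(a)\ge\max\{a^2,(3a-1)/2\}$.
\end{lem}

\begin{lem}\label{attain}
The graph of $\Psi_d$ is contained in $\Omega_d$.
\end{lem}
\begin{proof}
Given a prototype $\boldsymbol v$, put $a=\sum v_i^2$. Divide $[0,1]$ into consecutive intervals of lengths $v_i$, and let $h$ reflect each interval in its midpoint. For uniform $U$ we have
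\[
\tau(U,h(U))=1-2a,\qquad \rho(U,h(U))=1-6\,\E(U-h(U))^2=1-2\sum v_i^3=1-2\kappa(a).
\]
Let $\lfloor d/2\rfloor$ coordinates be equal to $U$ and the others to $h(U)$. The proportion of pairs containing one coordinate of each kind is $\lfloor d^2/4\rfloor/\binom d2=\gamma_d/2$. Thus $(\tau_d,\rho_d)=(1-\gamma_da,\,1-\gamma_d\kappa(a))$. The remaining point $(1,1)$ is attained by $(U,\dots,U)$.
\end{proof}

Our main result is that these vectors, built from only two rankings, cannot be improved on by using $d$ different ones.

\begin{thm}\label{main}
Let $d\ge2$. Every $A\in\kc_d$ satisfies $\rho_d(A)\le\Psi_d(\tau_d(A))$, and equality is attained for every value of $\tau_d$ in $[1-\gamma_d,1]$. In particular $\Omega_d\subseteq\Gamma_d$.
\end{thm}

\begin{rmk}
After an affine change of coordinates, the graph of $\kappa$ is the minimal triangle density curve of Razborov (2008), which also governs certain pattern densities of permutations (Kenyon et al., 2020). Prototypes appear as well in the problem on cycles of length three and four in tournaments studied by Chan et al.\ (2020). They found that kernels of the form $h(x)-h(y)$ are extremal for that problem in the regime of two parts, and the kernels in (\ref{blockform}) below are integer-valued relatives of these. Our proof uses none of these results, nor does it use (\ref{spt}).
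\end{rmk}

\section{Proof of the main theorem}
We discard the fact that $m_A$ is built from linear orders and retain only the set of its values.

\begin{thm}\label{kernel}
Let $m$ be a skew kernel on an arbitrary probability space.
\begin{enumerate}
\item[(i)] If $d\ge3$ is odd and $m$ is almost everywhere an odd integer in $[-d,d]$, then
\begin{equation}\label{odd}
\frac{d^2-w(m)}{d^2-1}\ \ge\ \kappa\Big(\frac{d^2-t(m)}{d^2-1}\Big).
\end{equation}
\item[(ii)] If $|m|\le1$, then $1-w(m)\ge\kappa(1-t(m))$.
\end{enumerate}
\end{thm}

Apply (i) to $m_A$ if $d$ is odd, and (ii) to $m_A/d$ if $d$ is even. By Lemma \ref{dict}, both cases give $(1-\rho_d)/\gamma_d\ge\kappa((1-\tau_d)/\gamma_d)$. Together with (\ref{linear}) and Lemma \ref{attain} this is Theorem \ref{main}.

The proof of Theorem \ref{kernel} has four steps.
\begin{enumerate}
\item We optimize over the distribution of the score. This replaces $m$ by an explicit kernel on $\R$, taken with respect to a measure that is supported on the minimum set of its own potential.
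\item We show that such a measure splits into short blocks lying far apart.
\item We compute $t$ and $w$ block by block and deduce (\ref{odd}) from Lemma \ref{power}.
\item We obtain (ii) from (i) by rounding.
\end{enumerate}
In Steps 1--3 we fix $d=2k+1$ with $k\ge1$. For $\delta\ge0$ and $x,y\in\R$ put
\[
m_\delta(x,y)=\sum_{j=-k}^k\sgn(x-y-j\delta).
\]

\medskip
\noindent\emph{Step 1: Reduction to equilibria.}
The following notion is modelled on the Frostman conditions of potential theory; see Saff and Totik (1997).

\begin{defin}\label{defeq}
Let $\delta\ge0$. A finite Borel measure $\nu$ on $\R$ with compact support is a \emph{$\delta$-equilibrium} if, for some $c\in\R$, the \emph{potential}
\[
V(x)=\frac{x^2}2+cx-\int\sum_{j=-k}^k|x-y-j\delta|\,d\nu(y)
\]
attains its minimum over $\R$ at every point of $\supp\nu$. We write $Z$ for the closed set of all minimizers of $V$.
\end{defin}

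Let $\tilde\nu$ be the sum of the translates of $\nu$ by $j\delta$, $|j|\le k$. Then $V''=\lambda-2\tilde\nu$ in the sense of distributions.

\begin{lem}\label{contact}
If $\nu$ is a $\delta$-equilibrium, then $2\tilde\nu(B)\le\lambda(B)$ for every Borel set $B\subseteq Z$. In particular $\nu$ is absolutely continuous, $V'$ exists everywhere and is locally absolutely continuous, and $V'=0$ on $Z$.
\end{lem}
\begin{proof}
The one-sided derivatives of $V$ exist, and $V'_+(z)-V'_-(z)$ equals $-2$ times the $\tilde\nu$-mass of the point $z$. For $z\in Z$ we also have $V'_-(z)\le0\le V'_+(z)$. So both derivatives vanish there, and $z$ is not an atom of $\tilde\nu$.

Let $I$ be a compact interval meeting $Z$, and let $z\le z'$ be the extreme points of $I\cap Z$. Since $V'(z)=V'(z')=0$,
\[
2\tilde\nu(I\cap Z)\le2\tilde\nu([z,z'])=z'-z\le\lambda(I).
\]
Covering $B$ by intervals gives the first claim. The others follow because $\nu\le\tilde\nu$ and $\nu$ is concentrated on $Z$.
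\end{proof}

\begin{lem}\label{reduce}
Let $m$ be as in Theorem \ref{kernel}(i), with $t(m)<d^2$, and let $\varepsilon>0$. There are $\delta>0$ and a $\delta$-equilibrium $\nu$ of mass one such that the kernel $m_\delta$ on $(\R,\nu)$ satisfies
\[
w(m_\delta)\ge w(m),\qquad t(m)\le t(m_\delta)\le t(m)+16d\varepsilon .
\]
\end{lem}
\begin{proof}
For $\delta\ge0$ define
\[
H_\delta(z)=\sum_{j=-k}^k|z-j\delta|-k(k+1)\delta=|z|+2\sum_{j=1}^k(|z|-j\delta)_+ .
\]
If $n=\pm(2i+1)$ with $0\le i\le k$, then keeping only the terms $j\le i$ in the last sum gives
\begin{equation}\label{fenchel}
H_\delta(z)\ge(2i+1)|z|-i(i+1)\delta\ge nz-\tfrac\delta4(n^2-1).
\end{equation}
Unless $x-y$ is one of the points $j\delta$, $|j|\le k$, we moreover have
\begin{equation}\label{tight}
\begin{split}
H_\delta(x-y)&=(x-y)\,m_\delta(x,y)-\tfrac\delta4\big(m_\delta(x,y)^2-1\big),\\
\partial_\delta H_\delta(x-y)&=-\tfrac14\big(m_\delta(x,y)^2-1\big),
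\end{split}
\end{equation}
where the derivative is one-sided at $\delta=0$.

For a probability measure $\sigma$ on $[-d,d]$ and $\delta\ge0$ put
\[
J(\sigma,\delta)=\iint H_\delta(x-y)\,d\sigma(x)\,d\sigma(y)-\int x^2\,d\sigma(x)+\tfrac\delta4\big(t(m)-1\big)+\varepsilon\delta^2 .
\]
This function is jointly continuous for the weak topology and strictly convex in $\delta$. It increases for $\delta\ge2d$, because the double integral is constant there and $t(m)\ge1$. Hence $J(\sigma,\cdot)$ has a unique minimizer $\delta(\sigma)\in[0,2d]$. By compactness, both $\delta(\sigma)$ and $G(\sigma)=J(\sigma,\delta(\sigma))$ are continuous in $\sigma$. Let $\nu$ maximize $G$, and from now on write $\delta=\delta(\nu)$.

Let $\sigma$ be the distribution of $s_m$. By (\ref{parts}) and (\ref{fenchel}), every $\delta'\ge0$ satisfies
\[
\tfrac13w(m)=\iint\big(s_m(x)-s_m(y)\big)m(x,y)\,dP\,dP-\int s_m^2\,dP\le J(\sigma,\delta').
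\]
Therefore
\begin{equation}\label{wG}
w(m)\le3G(\sigma)\le3G(\nu).
\end{equation}

To see that $\nu$ is an equilibrium we use the envelope argument of Danskin (1966). Put $V(x)=x^2/2-\int H_\delta(x-y)\,d\nu(y)$. Up to an additive constant this is the potential with $c=0$. Fix $x\in[-d,d]$, let $\nu_\eta$ be $(1-\eta)\nu$ plus an atom of mass $\eta$ at $x$, and put $\delta_\eta=\delta(\nu_\eta)$. Then
\[
J(\nu_\eta,\delta_\eta)=G(\nu_\eta)\le G(\nu)\le J(\nu,\delta_\eta).
\]
Now $J(\nu_\eta,\delta')$ is a quadratic polynomial in $\eta$ whose coefficients are continuous in $\delta'$, and $\delta_\eta\to\delta$ as $\eta\downarrow0$. It follows that
\[
0\ge\lim_{\eta\downarrow0}\frac{J(\nu_\eta,\delta_\eta)-J(\nu,\delta_\eta)}\eta=-2\Big(V(x)-\int V\,d\nu\Big).
\]
Since $H_\delta$ is $d$-Lipschitz, $V$ is non-increasing on $(-\infty,-d]$ and non-decreasing on $[d,\infty)$. Thus $V\ge\int V\,d\nu$ on all of $\R$. Equality must hold $\nu$-almost everywhere, and by continuity on all of $\supp\nu$. So $\nu$ is a $\delta$-equilibrium.

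By Lemma \ref{contact}, $\nu$ has no atoms, so (\ref{tight}) holds $\nu\otimes\nu$-almost everywhere. Dominated convergence gives
\[
\partial_\delta J(\nu,\delta)=\tfrac14\big(t(m)-t(m_\delta)\big)+2\varepsilon\delta .
\]
If $\delta$ were $0$, this right derivative would equal $\frac14(t(m)-d^2)<0$, contradicting minimality. Hence $\delta>0$, the derivative vanishes, and
\[
t(m_\delta)=t(m)+8\varepsilon\delta\le t(m)+16d\varepsilon .
\]
Finally, $0=V'(x)=x-s_{m_\delta}(x)$ on $\supp\nu$. Using (\ref{tight}) and (\ref{parts}) we obtain
\[
G(\nu)=2\int x\,s_{m_\delta}\,d\nu-\int x^2\,d\nu+\tfrac\delta4\big(t(m)-t(m_\delta)\big)+\varepsilon\delta^2
=\tfrac13w(m_\delta)-\varepsilon\delta^2 .
\]
With (\ref{wG}) this yields $w(m)\le w(m_\delta)$.
\end{proof}

\medskip
\noindent\emph{Step 2: The structure of equilibria.}
At the right end of the support the potential feels mass from one side only. This lets us split off one block at a time.

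\begin{lem}\label{blocks}
For $\delta>0$, every $\delta$-equilibrium is concentrated on finitely many compact intervals of length at most $(k+1)\delta$ whose mutual distances are at least $k\delta$.
\end{lem}
\begin{proof}
Let $\nu\ne0$ be a $\delta$-equilibrium and $\beta=\max\supp\nu$. We claim that
\begin{equation}\label{claim}
\nu\big((\alpha-k\delta,\alpha)\big)=0\quad\text{for some }\alpha\in[\beta-(k+1)\delta,\beta].
\end{equation}

We first check that this claim implies the lemma. Let $\nu_1$ be the restriction of $\nu$ to $(-\infty,\alpha-k\delta]$. For $y\in[\alpha,\beta]$ we have
\[
\sum_{j=-k}^k|x-y-j\delta|\ge(2k+1)(y-x),\quad\text{with equality if }x\le\alpha-k\delta .
\]
In the definition of $V$, replace the left-hand side by the right-hand side for all $y\in[\alpha,\beta]$. The resulting function $V_1$ satisfies $V_1\ge V$ on $\R$ and $V_1=V=\min V$ on $\supp\nu_1$. Up to an additive constant, $V_1$ is a potential of $\nu_1$ with a different $c$. So $\nu_1$ is again a $\delta$-equilibrium and the argument can be repeated. Each round lowers the top of the support by at least $k\delta$, so after finitely many rounds no mass is left.

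To prove (\ref{claim}), pass to the coordinate $(x-\beta)/\delta$ and divide $V$ by $\delta^2$, keeping the letters $V$ and $Z$. Let $\mu$ be the image of $2\nu/\delta$, so that $\max\supp\mu=0$. By Lemma \ref{contact}, $\mu$ has a density $f$, which we take to vanish outside $\supp\mu\subseteq Z$. With $g(x)=\sum_{j=-k}^kf(x+j)$ we have
\[
V''=1-g\ \text{ a.e.},\qquad g\le1\ \text{ a.e. on }Z,\qquad 0\in Z,\qquad V'(0)=0 .
\]
We must find $\alpha\in[-k-1,0]$ with $\mu((\alpha-k,\alpha))=0$.

For $x\in(-1,0)$ put $F(x)=\sum_{j=0}^kf(x-j)$. Since $f\ge0$ and $f$ vanishes on $(0,\infty)$,
\begin{equation}\label{window}
g(x)=F(x),\qquad g(x-j)\ge F(x)\quad(j=0,\dots,k).
\end{equation}
If $F(x)>0$, then one of the points $x-j$ lies in $Z$. Hence (\ref{window}) shows that $F\le1$ almost everywhere.

\emph{Case 1: $F=1$ almost everywhere.} By (\ref{window}), $V$ is concave on $[-k-1,0]$. As $V'(0)=0$, it follows that $V\le V(0)=\min V$ on this interval. So $V$ is constant there, and $g=1$ almost everywhere on it. For almost every $x\in(-1,0)$ we get
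\[
1=g(x-k)=F(x)+\sum_{j=k+1}^{2k}f(x-j)=1+\sum_{j=k+1}^{2k}f(x-j).
\]
Thus $\mu((-2k-1,-k-1))=0$, and $\alpha=-k-1$ works.

\emph{Case 2: $\int_{-1}^0F\,d\lambda<1$.} Put $\varphi(x)=V(x+1)-V(x)$. Then
\[
\varphi'(x)=\int_x^{x+1}(1-g)\,d\lambda=1-\mu([x-k,x+k+1]).
\]
For $x\ge-k-1$ the right-hand side equals $1-\mu([x-k,\infty))$, which is non-decreasing. So $\varphi$ is convex on $[-k-1,\infty)$. Moreover,
\[
-V'(-1)=\varphi'(-1)=1-\mu([-k-1,0])=1-\int_{-1}^0F\,d\lambda>0 .
\]
Hence $-1\notin Z$, and so $\varphi(-1)=V(0)-V(-1)<0$.

Suppose that $z\in Z$ and $-k\le z<-1$. Minimality of $V(z)$ gives $\varphi(z-1)\le0\le\varphi(z)$. But $-k-1\le z-1<z<-1$, so convexity and $\varphi(-1)<0$ force $\varphi(z)<0$. This contradiction shows that
\begin{equation}\label{middle}
Z\cap[-k,-1]=\emptyset .
\end{equation}

On $[-1,0]$ the function $V$ is convex, because $g=F\le1$ there. Thus $Z\cap[-1,0]=[\alpha,0]$ for some $\alpha\in(-1,0]$. As $V$ is constant on $[\alpha,0]$, we have $F=1$ almost everywhere on $(\alpha,0)$. By (\ref{window}), $V$ is therefore concave on $[\alpha-k,-k]$. If $Z$ contained an interior point of this interval, $V$ would be constant on it, and then $-k\in Z$, contrary to (\ref{middle}). So $Z$ misses each of $(\alpha-k,-k)$, $[-k,-1]$ and $(-1,\alpha)$. Consequently $\mu((\alpha-k,\alpha))=0$.
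\end{proof}

\medskip
\noindent\emph{Step 3: Evaluation on the blocks.}
Each block will contribute to $t$ and $w$ exactly as two entries of a probability vector contribute to its power sums.

\begin{lem}\label{evaluate}
If $\delta>0$ and $\nu$ is a $\delta$-equilibrium of mass one, then the kernel $m_\delta$ on $(\R,\nu)$ satisfies (\ref{odd}).
\end{lem}
\begin{proof}
List the intervals of positive mass from Lemma \ref{blocks} in increasing order as $I_1,\dots,I_l$, and put $u_i=\nu(I_i)$. Let $s_i,t_i,w_i$ denote the score and the values of $t$ and $w$ for $m_\delta$ with respect to the conditional distribution $\nu_i$ of $\nu$ on $I_i$.

Write a point with distribution $\nu_i$ as $X=\min I_i+\delta(N+\Theta)$, with $N$ an integer and $\Theta\in[0,1)$. Since $\nu_i$ has no atoms, $0\le N\le k$ almost surely and $\Theta$ has no atoms. For non-integer $z$ with $|z|<k+1$ we have $\sum_{|j|\le k}\sgn(z-j)=2\lfloor z\rfloor+1$. Hence, for an independent copy $X'$, almost surely
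\begin{equation}\label{blockform}
m_\delta(X,X')=2(N-N')+\sgn(\Theta-\Theta').
\end{equation}
When this is summed around a triple of points, the terms in $N$ cancel and the result is $\pm1$. Lemma \ref{curl} therefore gives $3t_i-2w_i=1$.

Next, $\E|N-N'|=\sum_{j=1}^k2\,\mathbb P(N<j)\,\mathbb P(N\ge j)\le k/2$ and $(N-N')^2\le k|N-N'|$. So (\ref{blockform}) yields
\[
1\le t_i\le4\,\E(N-N')^2+4\,\E|N-N'|+1\le2k^2+2k+1=\frac{d^2+1}2 .
\]
Put $a_i=(d^2-t_i)/(d^2-1)$ and $b_i=(d^2-w_i)/(d^2-1)$. We have shown that $a_i\in[\frac12,1]$ and $b_i=(3a_i-1)/2$. Hence there is $p_i\in[0,1]$ with
\[
a_i=p_i^2+(1-p_i)^2,\qquad b_i=p_i^3+(1-p_i)^3 .
\]

The intervals are at least $k\delta$ apart, so $m_\delta=d\cdot\sgn(i-j)$ almost everywhere on $I_i\times I_j$ for $i\ne j$. It follows that $d^2-t(m_\delta)=\sum_iu_i^2(d^2-t_i)$. It also follows that the score on $I_i$ is $d\cdot e_i+u_is_i$, where $e_i=\sum_{j<i}u_j-\sum_{j>i}u_j$.

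The $e_i$ are the midpoints of consecutive subintervals of $[-1,1]$ of lengths $2u_i$. Decomposing the variance of the uniform distribution on $[-1,1]$ along these subintervals gives
\begin{equation}\label{midpoints}
3\sum_iu_ie_i^2=1-\sum_iu_i^3 .
\end{equation}
Since $s_i$ has mean zero under $\nu_i$, we obtain $d^2-w(m_\delta)=\sum_iu_i^3(d^2-w_i)$. Altogether,
\[
\frac{d^2-t(m_\delta)}{d^2-1}=\sum_iu_i^2a_i,\qquad \frac{d^2-w(m_\delta)}{d^2-1}=\sum_iu_i^3b_i .
\]
These are the sums of the squares and of the cubes of the probability vector with entries $u_ip_i$ and $u_i(1-p_i)$, $1\le i\le l$. Lemma \ref{power} completes the proof.
\end{proof}

We can now prove Theorem \ref{kernel}(i). If $t(m)<d^2$, combine Lemmas \ref{reduce} and \ref{evaluate} and let $\varepsilon\to0$, using the continuity of $\kappa$. If $t(m)=d^2$, then $m=\pm d$ almost everywhere, so the integrand in Lemma \ref{curl} is at least $d^2$. This gives $w(m)\le d^2$, which is (\ref{odd}) in that case.

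\medskip
\noindent\emph{Step 4: Rounding.}
Let $m$ be a skew kernel on $(S,P)$ with $|m|\le1$. For $k\ge1$ define a skew kernel on $(S\times[0,1],P\otimes\lambda)$ by
\[
m^{(k)}\big((x,\xi),(y,\eta)\big)=
\begin{cases}
\sgn(m(x,y))\,\big(2\lfloor k|m(x,y)|\rfloor+1\big)&\text{if }m(x,y)\ne0,\\
\sgn(\xi-\eta)&\text{if }m(x,y)=0 .
\end{cases}
\]
It satisfies the hypothesis of (i) with $d=2k+1$, and $|m^{(k)}-2km|\le1$. Thus $t(m^{(k)})/d^2\to t(m)$ and $w(m^{(k)})/d^2\to w(m)$ as $k\to\infty$. Passing to the limit in (\ref{odd}) gives (ii). This finishes the proof of Theorem \ref{kernel}, and with it that of Theorem \ref{main}.

\section{Additional related results}
We now show that, outside the triangle $\Delta_d$, there are no further restrictions.

\begin{thm}\label{fill}
For every $d\ge2$ we have $\Gamma_d\setminus\Delta_d\subseteq\Omega_d$. A point $(x,y)$ of the line $3x-2y=1$ belongs to $\Omega_d$ if and only if $-1/d\le y\le1$. The set $\Omega_d$ is not convex.
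\end{thm}
\begin{proof}
We work in the coordinates $(t,w)$ of Lemma \ref{dict} and put $t_0=d(d-2)/3$. The line becomes $3t-2w=d^2$, the level $y=-1/d$ becomes $w=1$, and the vertices of $\Delta_d$ become $(t_0,0)$, $(d^2/3,0)$ and $((d^2+2)/3,1)$. The left side of $\Delta_d$ is thus given by $t=t_0+\frac23(d+1)w$.

Horizontal sections of $\Omega_d$ are intervals. For the inclusion it therefore suffices to attain the following points:
\begin{enumerate}
\item[(a)] the left endpoint of every horizontal section of $\Gamma_d$;
\item[(b)] the point of the line $3t-2w=d^2$ at every height $w\in[1,d^2]$;
\item[(c)] some point with $t\ge t_0+\frac23(d+1)w$ at every height $w\in[0,1]$.
\end{enumerate}
Throughout, $U$ is uniform on $[0,1]$.

(a) Lemma \ref{attain} covers everything except the points $(1,w)$, $0\le w\le1$, for odd $d$. For $\theta\in[0,\frac12]$ put
\[
U_1=U,\qquad U_2=\{U+\theta\},\qquad U_3=1-G_\theta(U_1+U_2),
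\]
where $G_\theta$ is the continuous distribution function of $U_1+U_2$. Fill the other $d-3$ coordinates with pairs $(U,1-U)$, which contribute nothing to $m_A$. For two independent copies, the differences of the first three coordinates almost surely do not all have the same sign. Hence $t=1$.

The vector depends continuously on $\theta$ in probability, so $w$ is continuous in $\theta$. For $\theta=0$ we have $U_1+U_2+U_3=1+U$, so $w=1$. For $\theta=\frac12$ we have $U_1+U_2=\frac12+\{2U\}$, so the sum is constant and $w=0$; this is the classical coupling of Gaffke and R\"uschendorf (1981). All intermediate values of $w$ are attained.

(b) For $\theta\in[0,1/d]$ put $U_i=\{U+i\theta\}$. Rotations preserve cyclic order, so the cyclic sums of all $d$ coordinates agree, and Lemma \ref{curl} gives $3t-2w=d^2$. For $\theta=0$ we have $w=d^2$. For $\theta=1/d$ we have $\sum_iU_i=\{dU\}+(d-1)/2$, so $w=1$. Continuity gives the values in between.

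(c) Let $(Y_1,\dots,Y_d)$ have uniform margins and values $(t,w)$, and let $K$ be independent of it and uniform on $1,\dots,d$. The variables
\[
U_i=\Big\{\frac{K+i}d\Big\}+\frac{Y_i}d
\]
are again uniform; call their values $(t',w')$. The first summands add up to a constant, so $w'=w/d^2$.

For two independent copies with $K=K'$, the kernel is that of $(Y_1,\dots,Y_d)$. If $K\ne K'$, it depends only on $K$ and $K'$. Hence $t'=c_d+t/d$ for a constant $c_d$. Taking $Y_1=\dots=Y_d$ produces the vector in (b) with $\theta=1/d$. Therefore $c_d=(d^2+2)/3-d=(1-1/d)t_0$, that is,
\[
t'-t_0=\frac{t-t_0}d,\qquad w'=\frac w{d^2}.
\]
The points in (b) have $t-t_0=\frac23(d+w)$ with $w\in[1,d^2]$. After $n\ge1$ applications of the construction they become points $(t_n,w_n)$ with $w_n=w/d^{2n}$ and
\[
t_n-t_0=\frac{2(d+w)}{3d^n}\ge\tfrac23(d+1)w_n ,
\]
because $d^n(d+w)\ge d^2+dw\ge(d+1)w$. The heights $w_n$ cover $(0,1]$. The limit point $(t_0,0)$ is attained since $\Omega_d$ is compact. This proves the inclusion.

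Conversely, suppose that $(U_1,\dots,U_d)$ satisfies $3t-2w=d^2$. By Lemma \ref{curl}, the cyclic sums of all coordinates agree almost surely for three independent copies. Integrating the $i$-th cyclic sum over the third copy gives $1-2\{U_i-U_i'\}$. Thus $U_i-U_i'\equiv U_1-U_1'$ modulo $1$, so each $U_i-U_1$ is almost surely constant modulo $1$. The sum $\Sigma=\sum_iU_i$ is then congruent to $dU_1$ plus a constant, and is therefore uniform modulo $1$. Hence
\[
w=12\Var\Sigma\ge12\,\E\big[\operatorname{dist}(\Sigma-\E\Sigma,\mathbb Z)^2\big]=1 .
\]
Together with (b) this proves the second assertion.

Finally, $\kappa$ is strictly concave on $[\frac13,\frac12]$. The chord over the corresponding arc of $\Psi_d$ has its endpoints in $\Omega_d$ and its interior outside $\Gamma_d$.
\end{proof}

\begin{cor}
For $d=2$ the region is given by (\ref{spt}). As $d\to\infty$, the regions $\Omega_d$ converge in the Hausdorff metric to
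\[
\Big\{(x,y)\in[0,1]^2:\ \tfrac{3x-1}2\le y\le1-\kappa(1-x)\Big\}.
\]
\end{cor}
\begin{proof}
For $d=2$, replacing $U_2$ by $1-U_2$ changes the sign of both coefficients. So Theorem \ref{main} gives both bounds in (\ref{spt}) and shows that both curves are attained. The points between them are attained because horizontal sections are intervals.

As $d\to\infty$ we have $\gamma_d\to1$, and $\Gamma_d$ converges to the displayed set by the uniform continuity of $\kappa$. The triangle $\Delta_d$ meets $\Omega_d$ and its diameter tends to zero, so the claim follows from (\ref{sandwich}).
\end{proof}

Theorem \ref{kernel}(ii) also permits unequal weights of either sign. It thereby constrains the full matrices of pairwise coefficients.

\begin{cor}
Let $X_1,\dots,X_d$ have continuous distribution functions, and let $c_1,\dots,c_d\in\R$ satisfy $\sum_i|c_i|\le1$. Then
\[
\sum_{i,j}c_ic_j\,\rho(X_i,X_j)\ \le\ 1-\kappa\Big(1-\sum_{i,j}c_ic_j\,\tau(X_i,X_j)\Big).
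\]
\end{cor}
\begin{proof}
Apply Theorem \ref{kernel}(ii) to the kernel $\sum_ic_i\sgn(u_i-v_i)$ and compute as in Lemma \ref{dict}.
\end{proof}

The weights $(\frac12,\frac12)$ and $(\frac12,-\frac12)$ give the two inequalities in (\ref{spt}). Our last result lowers the upper one for a large class of bivariate distributions.

\begin{cor}\label{ciid}
Let $X$ and $Y$ have a continuous distribution function and be conditionally independent and identically distributed given some random element. Then $\tau=\tau(X,Y)$ lies in $[0,1]$, and
\[
\rho(X,Y)\le1-\kappa(1-\tau)\le\min\big\{\tfrac32\tau,\ 2\tau-\tau^2\big\}.
\]
The first inequality is sharp for every $\tau\in[0,1]$.
\end{cor}
\begin{proof}
We may assume that $X$ and $Y$ are uniform. Call the conditioning element $\zeta$, take an independent copy $(\zeta',X',Y')$, and put
\[
m(z,z')=\E[\sgn(X-X')\mid\zeta=z,\ \zeta'=z'] .
\]
This is a skew kernel with $|m|\le1$ and score $s_m(z)=\E[2X-1\mid\zeta=z]$. Conditional independence and (\ref{biv}) give $t(m)=\tau(X,Y)$ and $w(m)=\rho(X,Y)$. The two inequalities now follow from Theorem \ref{kernel}(ii) and Lemma \ref{power}.

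For sharpness take a prototype $\boldsymbol v$ and let $\zeta=i$ with probability $v_i$. Given $\zeta=i$, let $X$ and $Y$ be independent and uniform on the $i$-th of consecutive intervals of lengths $v_1,v_2,\dots$. Then $m(i,j)=\sgn(i-j)$, so $\tau=1-\sum v_i^2$ and, by (\ref{midpoints}), $\rho=1-\sum v_i^3$. For $\tau=1$ take $X=Y=\zeta$.
\end{proof}

\begin{rmk}
The last expression in Corollary \ref{ciid} is the upper bound that Hutchinson and Lai (1990) proposed for a different class, the stochastically increasing pairs. The corollary applies in particular to all Archimedean copulas generated by a Laplace transform, since these are conditionally i.i.d.\ given the frailty (Marshall and Olkin, 1988).
\end{rmk}

\section{Conclusions and future work}
The curve found by Schreyer, Paulin and Trutschnig bounds the size of the score of any bounded skew kernel, whether or not the kernel comes from rankings. This is why it survives averaging over arbitrarily many variables, and why the dimension enters only through a scale factor.

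What remains open is the part of $\Omega_d$ inside $\Delta_d$ for $d\ge3$. There the sum of the $d$ uniform variables has variance at most $1/12$, so the question is one of approximate complete mixability. By Theorem \ref{fill}, some points of $\Delta_d$ are not attained. A first step would be to find the largest value of $\tau_d$ among uniform variables with constant sum. The proof of Theorem \ref{fill} attains $(d-5)/(3(d-1))$. This value is optimal for $d=2$ and $d=3$, because a constant sum forces $|m_A|\le d-2$ almost everywhere. We do not know whether it is optimal for $d\ge4$.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{power}]
For a prototype write $r=\frac1n+z$ with $0\le z\le\frac1{n(n-1)}$. Its last entry is $q=\frac1n-(n-1)z$, and
\[
a:=\sum v_i^2=\frac1n+n(n-1)z^2,\qquad
\sum v_i^3=\frac1{n^2}+3(n-1)z^2-n(n-1)(n-2)z^3 .
\]
Eliminating $z$ gives $\sum v_i^3=\kappa(a)$. The derivatives of the two sums with respect to $r$ are $2(n-1)(r-q)$ and $3(n-1)(r^2-q^2)$, which are positive for $z>0$. So the pair of sums increases strictly from $(\frac1n,\frac1{n^2})$ to $(\frac1{n-1},\frac1{(n-1)^2})$. Hence every $a\in(0,1]$ occurs, and $\kappa$ is an increasing homeomorphism.

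The two lower bounds for $\kappa$ follow by applying to prototypes the Cauchy--Schwarz inequality $(\sum v_i^2)^2\le\sum v_i^3$ and the identity
\[
1-3\sum v_i^2+2\sum v_i^3=6\sum_{i<j<l}v_iv_jv_l .
\]

For the main inequality, let $\boldsymbol v$ minimize $\sum v_i^3$ among the probability vectors of a given length with a given sum of squares. Suppose that three of its entries satisfy $v_1>v_2\ge v_3>0$, and consider the polynomial
\[
(T-v_1)(T-v_2)(T-v_3)+\eta .
\]
For small $\eta>0$ it is negative at $0$ and at $(v_1+v_2)/2$, and positive at $v_2$ and at $v_1$. It therefore has three positive roots. By Newton's identities these have the same sum and sum of squares as $v_1,v_2,v_3$, while their sum of cubes is smaller by $3\eta$. This contradicts minimality. So all positive entries of $\boldsymbol v$ are equal, except possibly for one smaller entry. Up to order and zero entries, $\boldsymbol v$ is a prototype.
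\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ansari, J. and Rockel, M. (2026) The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176.

Ansari, J., Rockel, M. and Steinma\ss l, S. (2026) The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890.

Chan, T. F. N., Grzesik, A., Kr\'al', D. and Noel, J. A. (2020) Cycles of length three and four in tournaments. \emph{J. Combin. Theory Ser. A}, 175, 105276.

Daniels, H. E. (1950) Rank correlation and population models. \emph{J. R. Statist. Soc. B}, 12, 171--181.

Danskin, J. M. (1966) The theory of max-min, with applications. \emph{SIAM J. Appl. Math.}, 14, 641--664.

Durbin, J. and Stuart, A. (1951) Inversions and rank correlation coefficients. \emph{J. R. Statist. Soc. B}, 13, 303--309.

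Ferbar Tratar, L., Kokol Bukov\v{s}ek, D., Moj\v{s}kerc, B., Orenday Lares, J. I., Rockel, M. and Stopar, N. (2026) The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau. arXiv:2607.12841.

Gaffke, N. and R\"uschendorf, L. (1981) On a class of extremal problems in statistics. \emph{Math. Operationsforsch. Statist. Ser. Optim.}, 12, 123--135.

Hutchinson, T. P. and Lai, C. D. (1990) \emph{Continuous Bivariate Distributions, Emphasising Applications}. Adelaide: Rumsby.

Kendall, M. G. and Babington Smith, B. (1939) The problem of $m$ rankings. \emph{Ann. Math. Statist.}, 10, 275--287.

Kendall, M. G. and Babington Smith, B. (1940) On the method of paired comparisons. \emph{Biometrika}, 31, 324--345.

Kenyon, R., Kr\'al', D., Radin, C. and Winkler, P. (2020) Permutations with fixed pattern densities. \emph{Random Structures Algorithms}, 56, 220--250.

Kokol Bukov\v{s}ek, D., Lazi\'c, P., Moj\v{s}kerc, B. and Stopar, N. (2026) The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau. arXiv:2601.07993.

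Marshall, A. W. and Olkin, I. (1988) Families of multivariate distributions. \emph{J. Amer. Statist. Assoc.}, 83, 834--841.

Mroz, T. and Trutschnig, W. (2018) A sharp inequality for Kendall's $\tau$ and Spearman's $\rho$ of extreme-value copulas. arXiv:1811.02256.

Nelsen, R. B. (1996) Nonparametric measures of multivariate association. In \emph{Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser., 28, 223--232.

Nelsen, R. B. (2006) \emph{An Introduction to Copulas}, 2nd edn. New York: Springer.

Razborov, A. A. (2008) On the minimal density of triangles in graphs. \emph{Combin. Probab. Comput.}, 17, 603--618.

Saff, E. B. and Totik, V. (1997) \emph{Logarithmic Potentials with External Fields}. Berlin: Springer.

Scarsini, M. (1984) On measures of concordance. \emph{Stochastica}, 8, 201--218.

Schreyer, M., Paulin, R. and Trutschnig, W. (2017) On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \emph{J. R. Statist. Soc. B}, 79, 613--633. Statement numbers refer to arXiv:1502.04620.

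\endgroup
\end{document}
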